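# Between Gaps and Divergences: Best-Arm Identification with Unknown Unimodal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gap-based and divergence-based bounds for best-arm identification often agree for Bernoulli rewards, but they can differ polynomially for other rewards. We study which of them governs the sample complexity when the arms are translates of one unknown noise distribution. We give an algorithm that is PAC for every noise distribution. For every unimodal density, its expected number of pulls obeys an explicit bound that interpolates between the gap-based and Hellinger-based quantities. For every vector of gaps and every $\delta\le 1/4$, this bound is tight up to logarithmic factors in the worst case over staircase densities. Suppose that the inverse squared Hellinger distances of the arms are at most $N_l$, with each $N_l$ above a universal constant. The minimax sample complexity under unimodal noise is then
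$$\log\tfrac1\delta\sum_l N_l+\Big(\log\tfrac1\delta\sum_l N_l^2\Big)^{3/5}$$
up to logarithmic factors that do not depend on $\delta$. On some noise classes the gap-based expression is the true complexity up to such factors, while every lower bound that holds for all algorithms at a fixed instance is polynomially smaller. The two main theorems also hold for coarse ranking.

**Keywords:** multi-armed bandits; best-arm identification; information-theoretic lower bounds; unknown noise; Hellinger distance

## 1. Introduction

In best-arm identification, an agent samples several reward distributions in order to find the best one with few samples. For a known reward family, the problem is well understood. The optimal constant as the error probability vanishes is known for exponential families [1]. For Gaussian rewards, the instance-wise complexity at moderate confidence has recently been determined up to constants [2,3].

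Lower bounds for this problem come in two forms. The *gap-based* bound of Mannor and Tsitsiklis [4] involves squared differences of means. The *divergence-based* bound of Kaufmann et al. [5] involves divergences between reward distributions. Truong and Scarlett [6] showed that for Bernoulli rewards the first can be refined to match the second in many cases. They asked how far the gap-based approach extends to other rewards and to ranking.

Beyond Bernoulli rewards, the two forms can be far apart. Under uniform noise of unit width, a gap $\Delta$ can be resolved with about $1/\Delta$ samples, whereas the gap-based expression is $1/\Delta^2$. The saving comes from looking at the places where the density jumps. An agent who does not know the noise must first find such places, and it is not clear which of the two forms then describes the problem.

We answer this question, up to logarithmic factors and in the minimax sense, for arms that share an unknown unimodal noise density. The answer has a gap-based regime, a divergence-based regime, and an intermediate regime in which neither is correct. Section 2 states the results, and Sections 3 and 4 prove the upper and lower bounds.

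## 2. Overview of Results

### 2.1. Problem Setup

- There are $M\ge2$ arms with locations $\mu_1\ge\dots\ge\mu_M$. The agent does not know the ordering.
- A pull of arm $l$ returns $\mu_l+Z$, where $Z\sim F$ is drawn independently each time. The law $F$ is unknown and common to all arms. No moments are assumed. If $F$ has a mean, ordering by location is ordering by mean.
- A tolerance $\varepsilon\ge0$ and an error level $0<\delta\le1/4$ are given. We write $\Delta_l=\mu_1-\mu_l$, $t_l=\Delta_l+\varepsilon$ and $L=\log(1/\delta)$, and we consider instances with $t_2>0$.
- An algorithm is $(\varepsilon,\delta)$-*PAC* for a class of noise laws if, on every instance with noise in that class, it stops almost surely and returns an arm with $\Delta_l\le\varepsilon$ with probability at least $1-\delta$. It makes $T$ pulls in total, of which $T_l$ are of arm $l$.

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. It need not be symmetric, continuous or bounded. For $t>0$, define
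$$q(t)=\sup_xF\big((x,x+t]\big),\qquad h(t)=\frac12\int\Big(\sqrt{f(x)}-\sqrt{f(x-t)}\Big)^2dx,\tag{1}$$
the latter when $F$ has a density $f$. The gap-based and divergence-based complexities of arm $l$ are
$$G_l=\frac1{q(t_l)^2},\qquad N_l=\frac1{h(t_l)}.\tag{2}$$

To see why $G_l$ is gap-based, suppose that $F$ has variance $\sigma^2$. Chebyshev's inequality gives $G_l\le2(1+4\sigma/t_l)^2$, and clearly $G_l\ge(t_l\sup f)^{-2}$. Thus $G_l$ has order $\sigma^2/(\Delta_l+\varepsilon)^2$ whenever $\sup f$ has order $1/\sigma$ and $t_l\le\sigma$.

For unimodal $f$, the difference $f(x)-f(x-t)$ changes sign once, so $q(t)$ is the total variation distance between the two translates. The standard inequalities $h\le q\le\sqrt{2h}$ then give
$$N_l/2\le G_l\le N_l^2.\tag{3}$$

Sums over $l$ run from $2$ to $M$ unless stated otherwise. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ denotes equality up to such constants.

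### 2.2. Existing Bounds

For Bernoulli means bounded away from zero and one, the bounds of [4,6] have order $L\sum_lt_l^{-2}$. The analogous expression here is $L\sum_lG_l$. Gap-type guarantees without moment assumptions are available through quantile methods [7].

The bound of [5] replaces each squared gap by a KL divergence. The KL divergence between translates can be infinite, so we use the Hellinger distance. The quantity $N_l$ is the order of the number of samples needed to distinguish two known translates at distance $t_l$ with constant error. The divergence-based expression is then $L\sum_lN_l$. For Gaussian noise $G_l\asymp N_l$, while for uniform noise $G_l=N_l^2$.

For nonparametric models, the optimal constant as $\delta\to0$ was studied by Agrawal et al. [8], and determined for general dominated models by Degenne and Serré [9]. In that limit the cost of learning the noise is of lower order. The same is true in the classical theory of adaptive shift estimation, where a smooth density is fixed and the gap vanishes [10,11].

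The closest finite-sample results concern estimating the center of one unknown symmetric distribution. Gupta et al. [12] obtain rates in terms of a smoothed Fisher information. Compton and Valiant [13] show that the Hellinger two-point rate is nearly attainable for mixtures of symmetric log-concave densities with a common center, and is not nearly attainable for all symmetric unimodal densities. To our knowledge, the size of the loss under unimodality has not been determined, even for two arms.

### 2.3. Our Results and Discussion

For $m>0$, define
$$n_l(m)=\min\Big\{G_l,\ N_l+\frac{N_l^3}{m\sqrt{G_l}}\Big\},\qquad \Psi=\min_{m\ge1}\Big\{m+L\sum_ln_l(m)\Big\}.\tag{4}$$
One can think of $m$ as the number of pulls spent learning the noise, and of $Ln_l(m)$ as the remaining cost of arm $l$. Put $\Lambda=\log(e\sum_lN_l)$.

**Theorem 1.** *There is an algorithm, with inputs $M,\varepsilon,\delta$ only, that is $(\varepsilon,\delta)$-PAC for all noise laws and always satisfies*
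$$\mathbb E[T]\le C\Big(L+\log\sum_lG_l\Big)\sum_lG_l.$$
*On every instance with a unimodal noise density, it also satisfies*
$$\mathbb E[T]\le C\Lambda^3\,\Psi.\tag{5}$$

For the converse, fix an integer $K\ge1$ and put $c_j=(j-\frac12)/K$. For $\mathbf u=(u_1,\dots,u_K)$ with $|u_j-c_j|\le1/(8K)$, let
$$\varphi_{\mathbf u}(x)=\exp\Big(-\operatorname{dist}(x,[0,1])-\frac{\#\{j:u_j\le x\}}K\Big).\tag{6}$$
The *staircase class* $\mathcal S_{K,\sigma}$ consists of the densities proportional to $\varphi_{\mathbf u}(x/\sigma)$. They are unimodal, and their variance has order $\sigma^2$.

**Theorem 2.** *Fix any locations $\mu$, any $K\ge1$ and any $\sigma\ge t_M$. Every density in $\mathcal S_{K,\sigma}$ satisfies*
$$G_l\asymp\sigma^2/t_l^2,\qquad N_l\asymp\min\{G_l,\ K\sqrt{G_l}\}.\tag{7}$$
*For every algorithm that is $(\varepsilon,\delta)$-PAC for $\mathcal S_{K,\sigma}$, there is a density in this class such that, at the locations $\mu$,*
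$$\mathbb E[T]\ge c\,\Psi.\tag{8}$$

Suppose that all suboptimal arms have the same gap, with common values $G$ and $N$. As $K$ and $\sigma$ vary, (7) covers the whole range (3) up to constants. Minimizing over $m$ in (4) gives three regimes.

| Range of $LM$ | Order of $\Psi$ | Regime |
|---|---|---|
| below $N^3/G^{5/2}$ | $LMG$ | gap-based |
| between $N^3/G^{5/2}$ and $N/\sqrt G$ | $(LM)^{1/2}N^{3/2}G^{-1/4}$ | intermediate |
| above $N/\sqrt G$ | $LMN$ | divergence-based |

The next result identifies the best guarantee that can be given in terms of the divergences alone.

**Corollary 1.** *Let $\bar N_2\ge\dots\ge\bar N_M$ exceed a sufficiently large universal constant, and put*
$$\Gamma=L\sum_l\bar N_l+\Big(L\sum_l\bar N_l^2\Big)^{3/5}.$$
*Then*
$$c\,\Gamma\le\inf\,\sup\,\mathbb E[T]\le C\,\Gamma\log^3\Big(\sum_l\bar N_l\Big).$$
*The infimum is over algorithms that are $(\varepsilon,\delta)$-PAC for unimodal densities. The supremum is over instances with a unimodal density and $N_l\le\bar N_l$ for all $l\ge2$.*

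For two arms and constant $\delta$, the complexity is $\bar N_2^{6/5}$ up to logarithms. For a common value $\bar N$, the first term of $\Gamma$ dominates once $LM$ is of order $\sqrt{\bar N}$ or larger. Having many arms therefore makes the divergence-based rate attainable, because they share the cost of learning the noise.

The hard density in Theorem 2 depends on the algorithm. This is unavoidable.

**Corollary 2.** *For each unimodal density $f$, there is an algorithm that is $(\varepsilon,\delta)$-PAC for all noise laws and satisfies $\mathbb E[T]\le C\Lambda^2L\sum_lN_l$ whenever the noise density is $f$.*

The techniques of [4–6] produce bounds that hold at a fixed instance for all PAC algorithms. By Corollary 2, no such bound can exceed $C\Lambda^2L\sum_lN_l$, whichever alternative instances it uses.

For example, take $M=2$, $\varepsilon=0$, $\delta=1/4$, $\sigma=1$, a small gap $\Delta$, and $K=\lceil\Delta^{-2/3}\rceil$. Theorem 2 gives the gap-based lower bound $c\Delta^{-2}$. Every fixed-instance bound on the same class is $O(\Delta^{-5/3}\log^2(1/\Delta))$.

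Finally, *coarse ranking* [14] asks for the partition of the arms, by location, into at least two ordered clusters of prescribed sizes. It includes top-$k$ selection and full ranking.

**Corollary 3.** *Theorems 1 and 2 hold for exact coarse ranking of arms with distinct locations, with error probability $\delta$. Here $t_l$ is the distance from $\mu_l$ to the nearest location in another cluster, sums run over all $M$ arms, and Theorem 2 requires $\sigma\ge\max_lt_l$.*

The corollaries are proved in Appendix C.

## 3. Proof of Theorem 1

The algorithm learns a small class of sets from one arm, and then compares arms on all translates of those sets.

### Step 1: Learning a Class of Tests

We use the following form of the Vapnik–Chervonenkis relative deviation inequalities.

**Lemma 1** ([15], Theorem 5.1). *Suppose that a class $\mathcal A$ of sets picks out at most $\Pi$ subsets of any $2n$ points. Let $\hat P$ be the empirical law of $n$ independent draws from $P$. With probability at least $1-\eta$,*
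$$\sup_{A\in\mathcal A}\Big|\sqrt{\hat P(A)}-\sqrt{P(A)}\Big|\le2\sqrt{\frac{\log(8\Pi/\eta)}n}.$$

The cited theorem bounds $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$. The form above follows from $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$.

Pull an arbitrary arm $m$ times, and let $\hat F$ be the empirical law. The construction below is translation invariant, so in the analysis we may take this arm to have law $F$. Let $\mathcal U_k$ be the class of unions of at most $k$ intervals.

For $s\in\mathbb R$ and $1\le k\le m$, choose $A_{k,s}$ to maximize
$$\sqrt{\hat F(A)}-\sqrt{\hat F(A+s)}\tag{9}$$
among unions of at most $k$ closed intervals whose endpoints are sample points. Break ties using a fixed ordering of these finitely many sets. The set $A_{k,s}$ also maximizes (9) over $\mathcal U_k$, since shrinking each interval to the hull of its sample points cannot decrease (9). For the same reason, $A_{m,s}$ is a maximizer over $\mathcal U_k$ when $k>m$.

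Let $\mathcal A$ consist of all intervals and all translates of the sets $A_{k,s}$. The set $A_{k,s}$ depends on $s$ only through its position relative to the pairwise differences of the sample. There are therefore at most $m(2m^2+1)\le3m^3$ such sets. Each has at most $2m$ endpoints, so its translates pick out at most $9m^2$ subsets of any $2m$ points. Intervals also pick out at most $9m^2$ subsets. Hence Lemma 1 applies to $\mathcal A$ with
$$\Pi=36m^5\qquad\text{for all }n\le m.\tag{10}$$

Define the translation-invariant pseudometric
$$d(P,Q)=\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|.$$
Write $P^{+s}$ for $P$ shifted by $s$, and set $\rho(t)=\inf_{s\ge t}d(F,F^{+s})$. The function $\rho$ is nondecreasing, and
$$\rho(Rt)\le R\,\rho(t)\quad(R=1,2,\dots),\qquad\rho(t)\ge q(t)/2.\tag{11}$$
The first bound follows from the triangle inequality. The second follows by using half-lines.

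Put $\beta=4\log(1152m^2)/m$. Let $\mathcal E_1$ be the event that $|\sqrt{\hat F(I)}-\sqrt{F(I)}|\le\sqrt\beta$ for every interval $I$. By Lemma 1, it has probability at least $15/16$. On $\mathcal E_1$, the Euclidean triangle inequality bounds the corresponding error on $\mathcal U_k$ by $\sqrt{k\beta}$. The maximizing property of $A_{k,s}$ therefore gives
$$d(F,F^{+s})\ge\sqrt{F(A)}-\sqrt{F(A+s)}-4\sqrt{k\beta}\qquad\text{for all }s,\ k\text{ and }A\in\mathcal U_k.\tag{12}$$

The main step is to show that the learned class retains enough of the Hellinger distance.

**Proposition 1.** *Suppose that $F$ has a unimodal density. On $\mathcal E_1$, for every $t>0$ and with $\lambda=\log(272/h(t))$,*
$$\frac1{\rho(t)^2}\le C\lambda\Big(\frac1{h(t)}+\frac{\lambda^2\beta\,q(t)}{h(t)^3}\Big).\tag{13}$$

**Proof.** See Appendix A. □

### Step 2: Bounding the Number of Pulls of Each Arm

The algorithm runs one epoch for each power of two $m\ge M$, in increasing order. Every epoch uses fresh pulls. It first constructs $\mathcal A$ as in Step 1 and declares all arms active. Put
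$$\ell=\log(1152m^8/\delta),\qquad\tau_n=2\sqrt{\ell/n}.$$
For $n=1,2,4,\dots$, the epoch then performs the following round.

1. Pull each active arm $n$ new times, obtaining empirical laws $\hat P_l$. Say that $i$ *beats* $j$ *with slack* $\xi$ if $d(\hat P_i^{+s},\hat P_j)>2\tau_n$ for all $s\ge\xi$.
2. If some active arm beats every other active arm with slack $\varepsilon$, return it and stop.
3. Otherwise, deactivate every arm that is beaten with slack $0$ by an active arm.

The epoch is abandoned if no arm is active, or if the next round would bring the number of pulls made in its rounds above $m$. An epoch thus uses at most $2m$ pulls.

Imagine the batches for all arms and all dyadic $n\le m$ drawn in advance. There are at most $m^2$ batches. Let $\mathcal E_2$ be the event that each empirical law is within $d$-distance $\tau_n$ of the true law of its arm. Apply Lemma 1 conditionally on $\mathcal A$, using (10) and $\eta=\delta/(4m^3)$. This gives $\mathbb P[\mathcal E_2^c]\le\delta/(4m)$ for every noise law.

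On $\mathcal E_2$, translation invariance yields two implications:

- If $i$ beats $j$ with slack $\xi$, then $\mu_j-\mu_i<\xi$. Otherwise, $s=\mu_j-\mu_i$ would violate the definition.
- If $r=\xi+\mu_i-\mu_j>0$ and $\rho(r)>4\tau_n$, then $i$ beats $j$ with slack $\xi$.

By the first implication, arm 1 stays active and any returned arm has $\Delta_l\le\varepsilon$. Summing over epochs bounds the error probability by $\delta$.

Let $n_l^*$ be the least power of two with $\tau_{n_l^*}<\rho(t_l)/8$, so that $n_l^*\le512\,\ell/\rho(t_l)^2$. By (11), $\rho(t_l/2)>4\tau_{n_l^*}$. If $\Delta_l\ge t_l/2$, arm $l$ is not pulled after round $n_l^*$, because arm 1 beats it with slack $0$. Otherwise $\varepsilon>t_l/2$, and the algorithm stops by that round. It also stops by round $n_2^*$, when arm 1 beats every other arm with slack $\varepsilon$.

The rounds therefore require at most $2(n_2^*+\sum_ln_l^*)$ pulls. It follows that, on $\mathcal E_2$, the epoch returns an arm whenever
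$$2048\,\ell\sum_l\rho(t_l)^{-2}\le m.\tag{14}$$

### Step 3: Deducing an Upper Bound on the Sample Complexity

Suppose that (14) holds on $\mathcal E_1$ for all $m\ge m_*$, where $m_*\ge M$. Each such epoch then ends the algorithm with probability at least $7/8$. Epochs are independent and their budgets double, so $\mathbb E[T]\le Cm_*$.

For arbitrary noise, (11) gives $\rho(t_l)^{-2}\le4G_l$. We can therefore take $m_*=C(L+\log\sum_lG_l)\sum_lG_l$. This proves the first bound and almost sure termination.

For unimodal noise, combining (11) with Proposition 1 gives
$$\rho(t_l)^{-2}\le C\Lambda\,n_l\Big(\frac m{\Lambda^2\log(em)}\Big)\qquad\text{on }\mathcal E_1.\tag{15}$$
Let $S=\sum_lN_l$. We have $n_l(m)\ge N_l/2$ for all $m$, and $n_l(m)\le2N_l$ for $m\ge S^2$. Let $m_1$ be the smaller of $S^2$ and a minimizer in (4). Then
$$m_1\le\min\{\Psi,S^2\},\qquad L\sum_ln_l(m_1)\le4\Psi.$$

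Take $m_*=C_0\Lambda^3\Psi$ for a large universal constant $C_0$. Since $\Psi\ge M/2$, we have $m_*\ge M$. Every $m\ge m_*$ satisfies $m\ge C_0\Lambda^3m_1$, and $\log m_1\le2\Lambda$, so the argument of $n_l$ in (15) is at least $m_1$. The left side of (14) is thus at most
$$C\Lambda\Psi\Big(1+\frac{\log m}L\Big).\tag{16}$$
By (3), $\Psi\le2LS^2$, and hence $1+(\log m_*)/L\le C(\Lambda+\log C_0)$. For large $C_0$, (16) is therefore at most $m$ at $m=m_*$. The same holds for larger $m$, because the ratio of (16) to $m$ is decreasing. This proves (5). □

## 4. Proof of Theorem 2

By rescaling, assume that $\sigma=1$. As in [4–6], we move one arm at a time. In addition, we draw the noise density at random.

### Step 1: Evaluating the Gaps and Divergences

We have $1\le\int\varphi_{\mathbf u}\le3$ and $\varphi_{\mathbf u}\le1$, with $\varphi_{\mathbf u}\ge1/e$ on $[0,1]$. Hence $q(t)\asymp t$ for $0<t\le1$.

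For $0<|t|\le2$, put $r(x)=\log\varphi_{\mathbf u}(x-t)-\log\varphi_{\mathbf u}(x)$. Let $\nu(x)$ count the points $u_j$ between $x-t$ and $x$. Then
$$|r|\le|t|+\nu/K\le3,\qquad\nu\le K|t|+2,\qquad\int\nu=K|t|.$$
Consequently,
$$\int\varphi_{\mathbf u}\,r^2\le8t^2+4|t|/K.\tag{17}$$

For $t>0$, this bound is tight up to constants. The half-line $x<0$ contributes $t^2$. If $t\le1/(4K)$, the $K$ disjoint intervals $[u_j,u_j+t)$ contribute at least $t/(eK)$. If $t>1/(4K)$, then $t/K\le4t^2$.

Since $|r|\le3$, it follows that $h(t)\asymp\int\varphi_{\mathbf u}r^2\asymp t^2+t/K$. This proves (7). It also shows, uniformly in $\mathbf u$, that
$$n_l(m)\asymp\psi_m(t_l),\qquad\text{where }\ \psi_m(t)=\min\Big\{\frac1{t^2},\ \frac Kt+\frac{K^3}{mt^2}\Big\}.\tag{18}$$

### Step 2: Defining a Hypothesis Test

Given $m'>0$, put $w=\min\{1/(8K),K^2/m'\}$. Draw $u_j=c_j+wU_j$, where the $U_j$ are independent with density $\pi(x)=(1-|x|)_+$.

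Let $0\le n'\le m'$. Conditionally on $\mathbf u$, generate two independent Poisson processes on $\mathbb R$ with intensities $m'\varphi_{\mathbf u}(x)$ and $n'\varphi_{\mathbf u}(x-t)$. Let $\mathsf P_t$ be their joint law after averaging over $\mathbf u$.

**Proposition 2.** *For $0<|t|\le2$,*
$$\mathrm{KL}(\mathsf P_0,\mathsf P_t)\le Cn'\Big(t^2+\min\Big\{\frac{|t|}K,\frac{t^2}{Kw}\Big\}\Big)\le\frac{Cn'}{\psi_{m'}(|t|)}.\tag{19}$$

**Proof.** See Appendix B. □

Let $T_*$ be the supremum of the algorithm's expected cost over $\mathcal S_{K,1}$ at the locations $\mu$. We may assume that it is finite. Set $m=1+24T_*$ and $m'=100m$. Let $\mathbb P$ and $\mathbb E$ refer to a run at $\mu$ with $\mathbf u$ drawn as above.

**Lemma 2.** *If $t_l>0$ and the algorithm returns arm $l$ with $\mathbb P$-probability at most $1/2$, then $\mathbb E[T_l]\ge cL\,\psi_m(t_l)$.*

**Proof.** Put $n=24\,\mathbb E[T_l]$ and $n'=100n$, so that $n'\le m'$. List the points of each Poisson process in random order, and simulate the algorithm as follows. A pull of arm $i\ne l$ returns $\mu_i$ plus the next point of the first list. A pull of arm $l$ returns $\mu_l$ plus the next point of the second list.

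Let $B$ be the event that the algorithm stops without requesting more points than are available and returns an arm other than $l$. Extending both lists by independent draws shows that, given $\mathbf u$, the simulation is an initial part of a true run with arm $l$ shifted by $t$.

First take $t=0$. By Markov's inequality, each of the events $T>m$ and $T_l>n$ has probability at most $1/24$. By Chebyshev's inequality, the same bound holds for the first list having fewer than $\lfloor m\rfloor$ points, and for the second having fewer than $\lfloor n\rfloor$. Thus $\mathsf P_0[B]\ge1/2-4/24=1/3$.

For $t=2t_l$, arm $l$ is the only acceptable answer, so $\mathsf P_t[B]\le\delta$. Data processing gives
$$\mathrm{KL}(\mathsf P_0,\mathsf P_{2t_l})\ge\mathrm{KL}\big(\mathrm{Ber}(1/3),\mathrm{Ber}(\delta)\big)\ge cL.$$
The claim follows from Proposition 2 and $\psi_{100m}(2t_l)\asymp\psi_m(t_l)$. □

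### Step 3: Deducing a Lower Bound on the Sample Complexity

At most one arm is returned with probability greater than $1/2$. Suppose that this arm is some $l_0\ge2$. It must be acceptable, so $\Delta_{l_0}\le\varepsilon$ and $0<t_1=\varepsilon\le t_{l_0}$. Lemma 2 then applies to arm 1. As $\psi_m$ is decreasing, the term for arm 1 replaces the missing term for arm $l_0$. In all cases,
$$T_*\ge\mathbb E[T]\ge cL\sum_l\psi_m(t_l).$$

In particular $T_*\ge c$, so $m\le CT_*$. By (18), every density in the class has
$$\Psi\le m+CL\sum_l\psi_m(t_l)\le CT_*.$$
A density with expected cost at least $T_*/2$ therefore satisfies (8). □

## 5. Conclusion

With a common unknown unimodal noise, both gaps and divergences enter the sample complexity of best-arm identification, through the trade-off (4). The gap-based expression can be correct when there are few arms and moderate confidence. The divergence-based expression becomes attainable, up to logarithms, as the number of arms or the confidence grows.

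Our bounds leave a factor $\Lambda^3$ open. They also establish optimality over classes of densities, and we do not claim that $\Psi$ is optimal at each individual density. It would be interesting to remove the logarithms and to find the dependence on the number of modes for multimodal noise.

## Appendix A. Proof of Proposition 1 (Power of the Learned Tests)

We begin with a level-set lemma.

**Lemma A1.** *Let $a\ge b\ge0$ be functions on a measure space, with $\int a^2\le1$ and $\int(a-b)^2\ge v>0$. There is an $\alpha\in(0,1]$ such that $B_\alpha=\{a>0,\ b\le(1-\alpha)a\}$ satisfies*
$$\alpha^2\int_{B_\alpha}a^2\ge\frac v{2\log(2/v)}.$$

**Proof.** By Fubini's theorem, $\int(a-b)^2=\int_0^12\alpha\big(\int_{B_\alpha}a^2\big)d\alpha$. The range $\alpha<\sqrt{v/2}$ contributes at most $v/2$. On the remaining range, $\int(2/\alpha)\,d\alpha=\log(2/v)$, and the claim follows by averaging. □

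Place the mode at $0$. Write $g=\sqrt f$, $q=q(t)$ and $h_0=h(t)/17$, so that $\lambda=\log(16/h_0)$. Let $R\ge1$ be the least power of two with
$$R\ge2^{17}\lambda^2\beta q/h_0^2.\tag{A1}$$
It suffices to prove that
$$\rho(t)^2\ge\frac{h_0}{128\lambda R}.\tag{A2}$$

Define
$$J=t\big(g(t)-g(-t)\big)^2,\qquad P_+=\int_0^t\big(g(x)-g(t)\big)^2dx,$$
$$V_+(s)=s\sum_{j\ge1}\big(g(js)-g((j+1)s)\big)^2.$$
Define $P_-$ and $V_-$ by reflection.

Let $\bar g$ equal $g(t)$ on $(0,t]$, equal $g(-t)$ on $[-t,0)$, and equal $g$ elsewhere. Then $\|g-\bar g\|_2^2=P_++P_-$. Put $o_0=0$ and $o_j=g(jt)-g((j+1)t)$ for $j\ge1$. For $x\in(jt,(j+1)t)$ with $j\ge0$, we have $0\le\bar g(x)-\bar g(x+t)\le o_j+o_{j+1}$. The range $x<-t$ is symmetric, and the range $-t<x<0$ contributes $J$. Hence
$$\|\bar g(\cdot+t)-\bar g\|_2^2\le J+4V_+(t)+4V_-(t).$$

Since $\sqrt{2h(t)}\le2\|g-\bar g\|_2+\|\bar g(\cdot+t)-\bar g\|_2$, we obtain
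$$h(t)\le J+4\big(P_++P_-+V_+(t)+V_-(t)\big).$$
One of these five quantities is at least $h_0$. As (12) holds for shifts of both signs, reflection leaves three cases.

**Case 1: $J\ge h_0$.** By reflection, assume that $g(-t)>g(t)$. The interval $[-t,0]$ has mass at least $tg(-t)^2$. Its shift by any $s\ge2t$ has mass at most $tg(t)^2$. Thus $\rho(2t)^2\ge J$, and (11) gives $\rho(t)^2\ge h_0/4$.

**Case 2: $P_+\ge h_0$.** Apply Lemma A1 on $(0,t)$ with $a=g$, $b=g(t)$ and $v=h_0$. The set $B_\alpha$ is an interval, and $F(B_\alpha+s)\le(1-\alpha)^2F(B_\alpha)$ for all $s\ge t$. Therefore $\rho(t)^2\ge\alpha^2F(B_\alpha)\ge h_0/(2\lambda)$.

**Case 3: $V_+(t)\ge h_0$.** We pass to the larger shift $Rt$, at which a useful set can be learned.

All increments in the definition of $V_+$ have the same sign. Merging them in pairs gives
$$V_+(2s)\ge2V_+(s)-2s\big(g(s)-g(2s)\big)^2\ge2V_+(s)-2\rho(2s)^2.$$
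The second inequality compares $[0,s]$ with its shifts by at least $2s$. Iterate this bound, using $\rho(2^{i+1}t)\le2^{i+1}\rho(t)$, to obtain
$$V_+(Rt)/R\ge V_+(t)-4R\,\rho(t)^2.\tag{A3}$$
If $\rho(t)^2\ge h_0/(8R)$, then (A2) holds. We may therefore assume that $V_+(s)\ge Rh_0/2$, where $s=Rt$.

Let $I_j=(js,(j+1)s]$ and $a_j=\sqrt{F(I_j)}$ for $j\ge0$. This sequence is nonincreasing. For $j\ge1$,
$$\sqrt s\,\big(g(js)-g((j+1)s)\big)\le a_{j-1}-a_{j+1}.$$
It follows that $\sum_{j\ge0}(a_j-a_{j+1})^2\ge V_+(s)/4\ge Rh_0/8$. Apply Lemma A1 with counting measure and $b_j=a_{j+1}$. We obtain $\alpha\in(0,1]$ and indices $j_1<j_2<\cdots$ such that
$$a_{j_i+1}\le(1-\alpha)a_{j_i},\qquad\alpha^2\sum_ia_{j_i}^2\ge\frac{Rh_0}{16\lambda}.$$

Put $k=\lceil1/\alpha\rceil$. Monotonicity gives $a_{j_{i+k}}\le(1-\alpha)^ka_{j_i}\le a_{j_i}/e$. The first $k$ indices, or all of them if there are fewer, thus carry at least half of $\sum_ia_{j_i}^2$. Let $A\in\mathcal U_k$ be the union of the corresponding cells, and put $D=\alpha\sqrt{F(A)}$. Since $A$ lies to the right of the mode,
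$$D^2\ge\frac{Rh_0}{32\lambda},\qquad\sqrt{F(A)}-\sqrt{F(A+s')}\ge D\quad\text{for all }s'\ge s.\tag{A4}$$

The gap-based quantity $q$ controls the number of intervals. By telescoping,
$$\alpha F(A)\le F(A)-F(A+s)\le a_0^2\le q(Rt)\le Rq.$$
Hence $k\le2/\alpha\le2Rq/D^2$. Together with (A1) and (A4), this gives $64k\beta\le D^2$.

Now (12) and (A4) yield $\rho(s)\ge D/2$. By (11), $\rho(t)^2\ge D^2/(4R^2)$, which proves (A2). □

## Appendix B. Proof of Proposition 2 (Bounding the Divergence Between Mixtures)

The second inequality in (19) follows from $Kw=\min\{1/8,K^3/m'\}$, so we prove the first.

Given $\mathbf u$, the KL divergence between the two Poisson models is $n'\int\varphi_{\mathbf u}(e^r-1-r)$. By (17) and convexity of KL divergence,
$$\mathrm{KL}(\mathsf P_0,\mathsf P_t)\le Cn'(t^2+|t|/K).$$
This proves the claim when $|t|>w$.

Suppose that $|t|\le w$. The windows $W_j=[c_j-2w,c_j+2w]$ are disjoint. Outside them, the intensities do not depend on $\mathbf u$, and $|r|\le|t|$. That region contributes at most $Cn't^2$.

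Inside $W_j$, the two intensities are
$$m'e^{-j/K}\big(1+\gamma\mathbf 1\{x<u_j\}\big)\quad\text{and}\quad n'e^{-j/K}\big(1+\gamma\mathbf 1\{x<u_j+t\}\big),$$
where $\gamma=e^{1/K}-1\le2/K$. The windows remain independent after averaging over $\mathbf u$, so their divergences add. It suffices to bound each one by $Cn't^2/(K^2w)$.

Rescale $W_j$ to $[-2,2]$, and put
$$\tau=t/w,\qquad a=m'we^{-j/K}\gamma^2,\qquad b=n'we^{-j/K}\gamma^2.$$
Then $|\tau|\le1$ and $b\le a\le4$.

Let $\mathbb E_\circ$ refer to the two Poisson processes with the indicator terms removed. Relative to this law, let $X_u$ and $Y_u$ be the likelihood ratios of the first and second process when the step is at $u$. The mixture has likelihood ratio
$$Z_\tau=\int\pi(u)X_uY_{u+\tau}\,du.$$
Bounding KL divergence by $\chi^2$ divergence and applying Jensen's inequality to $1/Z_\tau$, the divergence of the window is at most
$$\mathbb E_\circ\frac{(Z_0-Z_\tau)^2}{Z_\tau}\le\int\pi(z)\,\mathbb E_\circ\frac{(Z_0-Z_\tau)^2}{X_zY_{z+\tau}}\,dz.\tag{A5}$$

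If $\Lambda_1,\Lambda_2,\Lambda_3$ are likelihood ratios of Poisson processes with positive intensities $f_1,f_2,f_3$, the Poisson product formula gives
$$\mathbb E_\circ\frac{\Lambda_1\Lambda_2}{\Lambda_3}=\exp\int\frac{(f_1-f_3)(f_2-f_3)}{f_3}.$$
In our setting, this reads $\mathbb E_\circ[X_uX_v/X_z]=e^{a\kappa_z(u,v)}$ and $\mathbb E_\circ[Y_uY_v/Y_z]=e^{b\kappa_z(u,v)}$, where
$$\kappa_z(u,v)=\big(\min\{u,v\}-z\big)_++\frac{\big(z-\max\{u,v\}\big)_+}{1+\gamma}.$$
On $[-2,2]^2$, this function is bounded and Lipschitz, with universal constants for all $|z|\le2$.

Fix $z\in[-1,1]$, and write
$$\Phi(u,v)=\pi(u)\pi(v)e^{a\kappa_z(u,v)},\qquad\Xi(u,v)=e^{b\kappa_{z+\tau}(u,v)}.$$
Expanding the square, the inner expectation in (A5) equals
$$\iint\Phi(u,v)\big[\Xi(u,v)-\Xi(u+\tau,v)-\Xi(u,v+\tau)+\Xi(u+\tau,v+\tau)\big]\,du\,dv.$$
Substituting $u\mapsto u-\tau$ in the two terms containing $u+\tau$ turns this into
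$$\iint\big[\Phi(u,v)-\Phi(u-\tau,v)\big]\big[\Xi(u,v)-\Xi(u,v+\tau)\big]\,du\,dv.\tag{A6}$$

The function $\Phi$ is $C$-Lipschitz and supported on $[-1,1]^2$. The function $\Xi$ is $Cb$-Lipschitz on $[-2,2]^2$. Thus (A6) is at most $Cb\tau^2\le Cn't^2/(K^2w)$, as required. □

## Appendix C. Proofs of the Corollaries

**Proof of Corollary 1.** The inequality $\min\{x,y\}\le x^{1/3}y^{2/3}$ gives
$$n_l(m)\le N_l+N_l^2/m^{2/3}.$$
Put $X=L\sum_l\bar N_l^2$. Taking $m=X^{3/5}$ shows that $\Psi\le2\Gamma$, so the upper bound follows from Theorem 1.

For the lower bound, let $C_1$ be a large universal constant, and set
$$K=\lceil\Gamma^{1/3}\rceil,\qquad x_l=C_1\min\{\bar N_l^{-1/2},\ K/\bar N_l\}.$$
The $x_l$ are nondecreasing, and they are at most $1$ when $\bar N_M\ge C_1^2$. Choose $\sigma>\varepsilon/x_2$ and set $\Delta_l=\sigma x_l-\varepsilon$. By (7), every density in $\mathcal S_{K,\sigma}$ then has $N_l\le\bar N_l$.

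In (4), any $m\ge K^3$ is at least $\Gamma$. For $m<K^3$, (18) gives
$$L\sum_ln_l(m)\ge cL\sum_lx_l^{-2}\ge c\Big(L\sum_l\bar N_l+\frac X{\Gamma^{2/3}}\Big)\ge c\,\Gamma.$$
The last step holds because either $L\sum_l\bar N_l\ge\Gamma/2$ or $X\ge(\Gamma/2)^{5/3}$. Hence $\Psi\ge c\Gamma$, and Theorem 2 applies. □

**Proof of Corollary 2.** In epoch $m$, build $\mathcal A$ from $m^2$ artificial draws from $f$, which cost no pulls. Replace $m$ by $m^2$ in the definition of $\ell$, and keep the budget of $m$ pulls for the rounds. The proofs of correctness and termination do not depend on where these draws come from. The algorithm is therefore PAC for all noise laws.

Suppose that the noise density is $f$. Then (15) holds with $m^2$ in place of $m$. Let $S=\sum_lN_l$ and $m\ge C_0\Lambda^2LS$. The argument of $n_l$ in (15) is then at least $S^2$, so $\rho(t_l)^{-2}\le C\Lambda N_l$. The left side of (14) is at most $C\Lambda(L+\log m)S$, which is at most $m$ for large $C_0$. Step 3 of Section 3 completes the proof. □

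**Proof of Corollary 3.** Order the clusters from best to worst. At the start of a round, let $v_i$ be the number of unfilled places in cluster $i$. Replace the stopping and deactivation rules as follows, always using slack $0$. Assign an active arm to cluster $i$, and deactivate it, if it is beaten by at least $\sum_{j<i}v_j$ active arms and beats at least $\sum_{j>i}v_j$ active arms. Stop when all arms are assigned, and abandon the epoch if the assignments are inconsistent.

On $\mathcal E_2$, every assignment is correct, and arm $l$ is assigned once $\rho(t_l)>4\tau_n$. Condition (14), summed over all arms, therefore still suffices. The rest of the upper bound is unchanged.

For the lower bound, let the event $B$ in Lemma 2 require the output to be the correct partition for $\mu$. Then $\mathsf P_0[B]\ge3/4-4/24>1/3$. Shift arm $l$ past the nearest arm of another cluster, by a distance in $(t_l,2t_l]$ that creates no tie. The original partition becomes incorrect, so $\mathsf P_t[B]\le\delta$. Proposition 2 covers shifts of both signs. The conclusion of Lemma 2 thus holds for every arm, and summing gives the result as before. □

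## Appendix D. Differences in Analysis Techniques

- Moving one arm at a time, and setting aside the one arm that may be returned with probability above $1/2$, follows [4–6]. Those works compare two fixed instances. We compare mixtures over the noise, as Corollary 2 shows some averaging or worst-case choice to be necessary.
- Square roots of interval probabilities and random staircase densities are both used by Compton and Valiant [13]. Our upper bound adds learned unions of intervals and their translates. Our lower bound matches the uncertainty in each step to the sampling budget, and (A6) gives the quadratic dependence on the shift.
- Learning at a coarser scale is related to the smoothing in [12]. Inequality (A3), together with the bound $k\le2Rq/D^2$, determines how much coarser the scale must be. This is the source of the term $N_l^3/(m\sqrt{G_l})$ in (4).
- Lemma A1 is a version of the reverse data processing inequalities of [16,17]. Distances based on classes of sets are standard in density estimation [18], second-moment bounds for mixtures are standard in nonparametric testing [19], and the elimination scheme goes back to [20].
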